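# Latching with arbitrary memories: an exact critical temperature for the adaptive Potts network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Potts associative network with adaptive thresholds can *latch*, that is, hop from one stored pattern to another. Its phase diagram, in the plane of the local feedback $w$ and the temperature $T$, shifts when the patterns are changed. We ask whether there is a boundary that no choice of memories can cross. Let the units have $S\ge2$ active states, with time constants $\tau_1$ for the inputs, $\tau_2>\tau_1$ for the state-specific thresholds and $\tau_3$ for the generic threshold. The boundary is then

$$T_*=\frac{\tau_2+\max(\tau_2,\ \tau_3-\tau_1)}{4\tau_1}.$$

For $T\ge T_*$ there is an explicit Lyapunov function, and every trajectory of every symmetric network converges. For $T<T_*$ and any $w$, some symmetric network has a trajectory that never settles. If moreover $w\le\tau_2/\tau_1$, a fully connected Hebbian network can iterate any continuous map of a cube into its interior, with arbitrarily small error per step, and display the orbit as a latching sequence. It does so forever, from an open set of initial states. In particular, any finite directed graph without dead ends can be made the exact grammar of the uninterrupted sequences starting in that set. The patterns are designed and very sparse, and they include auxiliary ones that are never retrieved.

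## I. Introduction

An autoassociative network with symmetric connections descends an energy function until it comes to rest [1,2]. Slow negative feedback can undo this, even when the symmetry is preserved [2,3]. In the Potts network [4], whose units stand for patches of cortex, adaptation destabilizes a retrieved memory and can lead to the retrieval of another [5]. Such latching has been proposed as a model of free association, and the structure of its transitions as a rudimentary grammar [6,7].

Russo and Treves [8] found four phases in the $w$–$T$ plane: no latching, finite latching, infinite latching and stable attractors. They argued that moving thresholds rule out a governing function of state, and worked instead with two functionals on separate time scales. They also showed that correlated patterns widen the latching region, and left open what other ways of generating patterns might do. Related studies use simulations [9] and, most recently, a dynamical mean-field theory of transitions between two memories on a random background [10]. Prescribed sequences are usually obtained by adding heteroassociative connections [11,12].

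Rigorous results are available for neighboring models. Sufficient conditions for convergence, which involve the couplings, are known for nonlinear circuits [13] and for excitatory–inhibitory networks [14]. Asymmetric networks approximate arbitrary dynamics over finite times [15]. Symmetric networks without adaptation can simulate terminating computations, using a hierarchy of weights and a clock that eventually runs down [16].

Here we let the memories vary freely, and ask at which temperatures indefinite latching is possible at all, and what it can then express. Sec. II recalls the model and Sec. III states the results. Sec. IV treats high temperatures and Sec. V low ones. The last section compares the results with the known phase diagram.

## II. The model

### A. Adaptive Potts units

We use the equations of Ref. [8]. Each of $N$ units has an inactive state $0$ and active states $k=1,\dots,S$, with $S\ge2$ throughout. The activations are

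$$\sigma_i^k=\frac{e^{u_i^k/T}}{1+\sum_{l=1}^Se^{u_i^l/T}},\qquad u_i^k=r_i^k-\theta_i^0-U,\tag{1}$$

and we write $s_i=\sum_{k\ge1}\sigma_i^k=1-\sigma_i^0$. Inputs and thresholds obey

$$\tau_1\dot r_i^k=h_i^k-\theta_i^k-r_i^k,\qquad \tau_2\dot\theta_i^k=\sigma_i^k-\theta_i^k,\qquad \tau_3\dot\theta_i^0=s_i-\theta_i^0,\tag{2}$$

with local fields

$$h_i^k=\sum_{j\ne i}\sum_{l=1}^SJ_{ij}^{kl}\sigma_j^l+w\Big(\sigma_i^k-\frac{s_i}{S}\Big).\tag{3}$$

The temperature and the time constants are positive, and $w$ and $U$ are real. The network is *symmetric* if $J_{ij}^{kl}=J_{ji}^{lk}$. Since the activations are bounded, every trajectory is bounded in forward time.

### B. Stored patterns

Let $\xi^1,\dots,\xi^p\in\{0,\dots,S\}^N$ each have exactly $Na$ active units, and put $\tilde a=a/S$. The fully connected *Hebbian* network has the symmetric couplings

$$J_{ij}^{kl}=\frac{1}{(N-1)a(1-\tilde a)}\sum_{\mu=1}^p(\delta_{\xi_i^\mu k}-\tilde a)(\delta_{\xi_j^\mu l}-\tilde a).\tag{4}$$

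Its state is monitored through the overlaps

$$m^\mu=\frac1{Na(1-\tilde a)}\sum_{i}\sum_{k=1}^S(\delta_{\xi_i^\mu k}-\tilde a)\,\sigma_i^k .\tag{5}$$

Given a tolerance $0<\epsilon<1/2$, the network *retrieves* pattern $\mu$ when $|m^\mu-1|<\epsilon$ and all the other $p-1$ overlaps are smaller than $\epsilon$ in modulus. Given transition times $t_0<t_1<\cdots$, the $n$th *dwell* is the interval $[t_n,t_{n+1}]$ with a fraction $\epsilon$ removed at each end.

## III. The two sides of the critical temperature

### A. Convergence and its failure

Define

$$T_*=\frac{\tau_2+\max(\tau_2,\ \tau_3-\tau_1)}{4\tau_1}.\tag{6}$$

**Theorem 1.** *If $T\ge T_*$, every trajectory of every symmetric network converges to a fixed point.*

The overlaps then converge, so latching must end, whatever the patterns and whatever the symmetric dilution of the connections. The converse holds under an assumption met in both the slowly and the rapidly adapting regime of Ref. [8].

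**Theorem 2.** *If $\tau_2>\tau_1$ and $T<T_*$, then for every $w$ and $U$ there is a symmetric network of eight units with a trajectory that does not converge.*

### B. Latching sequences

For moderate local feedback, a much stronger statement holds as soon as $T$ falls below $T_*$.

**Theorem 3.** *Let $\tau_2>\tau_1$, $T<T_*$ and $w\le\tau_2/\tau_1$, with $U$ arbitrary. Let $\Phi$ be a continuous map of $D=[0,1]^d$ into its interior, and let $D_1,\dots,D_q\subset D$ be nonempty compact sets at mutual distance at least $\epsilon$.*

*There exist $N$, $a$ and patterns $\xi^1,\dots,\xi^p$, with $p>q$, whose Hebbian network has an open set $\Omega$ of initial states with the following property. Each state in $\Omega$ determines continuously times $t_n\uparrow\infty$ and points $z_n\in D$ such that:*

1. *there is a continuous family of states in $\Omega$, indexed by $z\in\operatorname{int}D$, for which $z_0=z$;*
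2. *$|z_{n+1}-\Phi(z_n)|<\epsilon$ for all $n\ge0$;*
3. *for $\mu\le q$, throughout the $n$th dwell, pattern $\mu$ is retrieved if $z_n\in D_\mu$, and $|m^\mu|<\epsilon$ if $\operatorname{dist}(z_n,D_\mu)\ge\epsilon$;*
4. *for $\nu>q$, $|m^\nu|<\epsilon$ at all times.*

*The first $q$ patterns have no active unit in common, and no two patterns share more than five.*

Call $\mu_0\mu_1\cdots$ an *uninterrupted sequence* if some trajectory from $\Omega$ retrieves $\mu_n$ in its $n$th dwell for every $n$.

**Corollary.** *Let the parameters be as in Theorem 3, and take a finite directed graph in which every vertex has an outgoing edge. For all small $\epsilon$, the network can be chosen so that its uninterrupted sequences are exactly the infinite paths of the graph. Any periodic sequence of patterns can also be produced forever from an open set of initial states.*

*Proof.* Take disjoint closed intervals $I_\mu\subset(0,1)$, one for each vertex. In the interior of $I_\mu$ place disjoint closed intervals $I_{\mu\nu}$, one for each edge $\mu\to\nu$, and let $D_\mu$ be their union. Let $\Phi$ map $I_{\mu\nu}$ affinely onto $I_\nu$, and extend it continuously with values in $(0,1)$.

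If $\mu$ is retrieved in the $n$th dwell, $z_n$ is within $\epsilon$ of some $I_{\mu\nu}$. For small $\epsilon$, $z_{n+1}$ is then so close to $I_\nu$ that only $\nu$ can be retrieved next.

Conversely, fix a path and use the family in item 1. Suppose that $z_n$ maps a compact parameter interval onto $I_{\mu_n\mu_{n+1}}$. The image of that interval under $z_{n+1}$ is connected and comes within $\epsilon$ of both ends of $I_{\mu_{n+1}}$. Hence a compact subinterval is mapped onto $I_{\mu_{n+1}\mu_{n+2}}$. A point common to these nested intervals realizes the path.

For a periodic sequence, take one interval for each position in the period, assign it to the corresponding $D_\mu$, and let $\Phi$ collapse it to the midpoint of the next. ∎

## IV. A function of state

### A. The energy balance

Below, $\sigma,u,h,\theta$ are vectors indexed by units and active states, while $s,\theta^0$ are indexed by units. Consider

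$$F=-\frac12\,\sigma\cdot h+U\sum_is_i+T\sum_i\sum_{k=0}^S\sigma_i^k\ln\sigma_i^k+\frac12|\sigma|^2+\frac12|s|^2 .$$

We use the Shannon entropy, rather than the entropy term of Ref. [8], because its gradient is exactly $T\ln(\sigma_i^k/\sigma_i^0)=u_i^k$. By symmetry of the couplings, Eqs. (2) give

$$\tau_1\dot u_i^k=-\frac{\partial F}{\partial\sigma_i^k}+\tau_2\dot\theta_i^k+(\tau_3-\tau_1)\dot\theta_i^0 .\tag{7}$$

Following an idea of Refs. [13,14], we add to $F$ terms quadratic in the rates of the thresholds:

$$\mathcal L=F+\frac12|\sigma-\theta|^2+\frac{|\tau_3-\tau_1|}{2\tau_3}\,|s-\theta^0|^2 .$$

The added terms have derivatives $\tau_2\,\dot\theta\cdot(\dot\sigma-\dot\theta)$ and $|\tau_3-\tau_1|\,\dot\theta^0\cdot(\dot s-\dot\theta^0)$. Put $\tau_\pm=\max\{\pm(\tau_3-\tau_1),0\}$. Multiplying Eq. (7) by $\dot\sigma_i^k$, summing and completing squares, we obtain

$$\begin{aligned}\dot{\mathcal L}={}&-\big[\tau_1\,\dot u\cdot\dot\sigma-\tau_2|\dot\sigma|^2-\tau_+|\dot s|^2\big]\\&-\tau_2|\dot\sigma-\dot\theta|^2-\tau_+|\dot s-\dot\theta^0|^2-\tau_-|\dot\theta^0|^2 .\end{aligned}\tag{8}$$

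The couplings, $w$ and $U$ have all dropped out.

### B. The single unit inequality

The bracket in Eq. (8) is a sum over units. For one unit, put $2b=\sum_{k=0}^S|\dot\sigma^k|$. By the Cauchy–Schwarz inequality,

$$\dot u\cdot\dot\sigma=T\sum_{k=0}^S\frac{(\dot\sigma^k)^2}{\sigma^k}\ge4Tb^2 .$$

The $S+1$ rates sum to zero, so the positive ones total $b$ and the negative ones $-b$. Hence $x=|\dot s|=|\dot\sigma^0|$ lies in $[0,b]$, and

$$\tau_2\sum_{k\ge1}(\dot\sigma^k)^2+\tau_+\dot s^2\le\tau_2\big[b^2+(b-x)^2\big]+\tau_+x^2\le4\tau_1T_*b^2 .$$

The last step uses convexity in $x$: the values at the endpoints are $2\tau_2b^2$ and $(\tau_2+\tau_+)b^2$. For $T\ge T_*$, therefore,

$$\dot{\mathcal L}\le-\tau_2|\dot\sigma-\dot\theta|^2 .\tag{9}$$

The two endpoints describe an exchange of activity between two active states, and between one active state and the inactive one. These are the motions used in Sec. V.

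### C. Proof of Theorem 1

By LaSalle's principle, the limit set of a trajectory is connected and consists of orbits, bounded for all real times, along which $\dot\sigma=\dot\theta$. On such an orbit $\tau_2\dot\theta=\sigma-\theta$ is constant, and hence zero. Thus $\theta$ and $\sigma$ are constant. Then $\theta^0$ and $r$ are bounded solutions of stable linear equations with constant inputs, so they are constant too. The limit set consists of fixed points, and it remains to show that these are isolated.

Fixed points correspond to solutions $u$ of

$$u_i^k=h_i^k-\sigma_i^k-s_i-U,\tag{10}$$

with $\sigma$ given by Eq. (1). We use two published results.

- A non-isolated point of a real analytic set is the origin of a nonconstant analytic arc in that set [17].
- If $y_1,\dots,y_n\in t\,\mathbb C[[t]]$, with $n\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$ [18].

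Suppose that $u(t)$ is a nonconstant arc of solutions. Among the series $[u_i^k(t)-u_i^k(0)]/T$, choose a basis $y_1,\dots,y_n$ of their rational span. Every $e^{u_i^k/T}$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_n})$. So is $\sigma$, by Eq. (1), and so is $u$, by Eq. (10). The transcendence degree is then at most $n$, a contradiction. ∎

## V. Constructing latching networks

From now on $\tau_2>\tau_1$ and $T<T_*$. The plan is to let adaptation drive a slow clock, which activates three layers of units in turn. A silent layer still integrates its input, so symmetric connections between layers act in one direction at a time. Three-phase clocking was used for the same purpose in parametron computers [19].

An *$\eta$-solution* of $\dot X=f(X)$ is a $C^1$ curve, on a finite or infinite time interval, with $|\dot X-f(X)|\le\eta$. We first write ideal equations whose $\eta$-solutions behave as required. We then show that a Hebbian network produces such solutions. The parameters are fixed in the order $\omega,\kappa,\gamma,\rho,B_0,Q,B_1,N$, and implied constants may depend on those already fixed.

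### A. A ring of three layers

Exponentials of vectors are taken componentwise. By the Stone–Weierstrass theorem there are matrices $\Xi,H,V$ such that, for $z\in D$ and $P=\Xi z$,

$$\begin{gathered}He^P\in\operatorname{int}D,\qquad|He^P-\Phi(z)|<\epsilon/2,\\ (Ve^P)_\mu>2\ \text{ if }z\in D_\mu,\qquad (Ve^P)_\mu<-2\ \text{ if }\operatorname{dist}(z,D_\mu)\ge\epsilon .\end{gathered}\tag{11}$$

Adding rows to $\Xi$, we may assume $\Pi\Xi=1$, where $\Pi$ selects the first $d$ coordinates. By compactness there is $\eta_0>0$ such that (11) holds whenever $z=\Pi P\in D$ and $|P-\Xi z|\le\eta_0$.

Put $W=\Xi H$. For layers $\ell\in\mathbb Z/3$ and a readout $o\in\mathbb R^q$, consider

$$\begin{aligned}\dot\phi&=\omega,\\ \tau_1\dot Y_\ell&=-Y_\ell+G_{\ell-1}We^{Y_{\ell-1}}+G_{\ell+1}W^{\top}e^{Y_{\ell+1}},\\ \tau_1\dot o&=-o+\textstyle\sum_\ell G_\ell Ve^{Y_\ell}.\end{aligned}\tag{12}$$

Let $\delta=e^{-2\pi/(3\omega\tau_1)}$ be the decay factor over a third of a period. The gates are $G_\ell(\phi)\propto e^{\kappa\cos(\phi-2\pi\ell/3)}$, normalized so that their time integral over a period is $\tau_1/\delta$.

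Window $n$ is the time during which $|\phi-2\pi n/3|\le\pi/3$, except that window $0$ starts at time $0$. Let $t_n$ be the time when $\phi=2\pi n/3$. At the start of window $n$, record

$$(P_0,P_1,P_2,O)=\sqrt\delta\,(Y_n,Y_{n+1},Y_{n+2},o),\qquad z_n=\Pi P_0 .$$

Let $\mathcal K$ be the compact set of records with

$$\Pi P_0\in D,\quad|P_0-\Xi\Pi P_0|\le\eta_0,\quad|P_1|\le C_0,\quad|P_2|\le1,\quad|O|\le C_0,$$

where $C_0$ strictly exceeds $|W^\top e^{P_0}|$ and $|Ve^{P_0}|$ for all such $P_0$.

**Lemma 1.** *For every sufficiently small $\omega$ there are $\kappa$ and $\eta>0$ with the following property. Take an $\eta$-solution of (12) with $|\phi(0)+\pi/3|<\eta$ and first record in $\mathcal K$. Then all its records lie in $\mathcal K$, the variables $Y_\ell,o$ stay in a fixed bounded set, and $|z_{n+1}-\Phi(z_n)|<\epsilon$. Throughout the $n$th dwell, $o_\mu>1$ if $z_n\in D_\mu$, and $o_\mu<-1$ if $\operatorname{dist}(z_n,D_\mu)\ge\epsilon$.*

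*Proof.* Consider exact solutions first. As $\kappa\to\infty$, the gates $G_{n\pm1}$ vanish uniformly in window $n$, while $G_n$ has bounded integral and concentrates at $t_n$. In this limit $Y_n$ decays freely and equals $P_0$ at $t_n$. At that instant $Y_{n+1}$, $Y_{n+2}$ and $o$ jump by $We^{P_0}/\delta$, $W^\top e^{P_0}/\delta$ and $Ve^{P_0}/\delta$. The next record is therefore

$$\big(We^{P_0}+\delta P_1,\ \ W^\top e^{P_0}+\delta P_2,\ \ \delta P_0,\ \ Ve^{P_0}+\delta O\big).\tag{13}$$

By Gronwall's inequality the convergence is uniform over $\mathcal K$, and over times bounded away from the pulses.

At $\delta=0$ the map (13) sends $\mathcal K$ into its interior, with $z_{n+1}=He^{P_0}$. For small $\delta$, that is, for small $\omega$, the inclusion persists, and so does the strict bound on $|z_{n+1}-\Phi(z_n)|$. Between the pulses,

$$o(t)=(Ve^{P_0}+\delta O)\,e^{(t_{n+1}-t)/\tau_1},$$

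which gives the bounds on $o_\mu$ with a margin once $\delta C_0<1/2$.

These are strict inequalities, over a compact set and two consecutive windows. They survive for large finite $\kappa$, and then for small $\eta$. Induction on $n$ completes the proof. ∎

### B. The clock

Put $\chi=1$ if $\tau_3-\tau_1>\tau_2$, and $\chi=0$ otherwise. As Sec. V C will show, small motions of a suitably biased Potts unit obey

$$\tau_1\dot x_1=-x_1-x_2+\alpha y+I,\quad\tau_2\dot x_2=y-x_2,\quad\tau_3\dot x_3=\chi y-x_3,\quad gy=x_1-\chi x_3 .\tag{14}$$

We call this unit the *pacemaker*. Here $y$ is its output, $I$ its input, $\alpha$ its total self-coupling and $1/g$ its gain. Its transfer function is $1/[Z(\lambda)-\alpha]$, where

$$Z(\lambda)=g(1+\tau_1\lambda)+\frac1{1+\tau_2\lambda}+\chi\,\frac{1+\tau_1\lambda}{1+\tau_3\lambda}.$$

With $c_2=\tau_2$ and $c_3=\chi(\tau_3-\tau_1)$, choose

$$g=\frac1{\tau_1}\sum_{j=2,3}\frac{c_j}{1+\omega^2\tau_j^2}.$$

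On the imaginary axis, $Z$ is then real only at $0$ and $\pm i\omega$. Put $\alpha_0=Z(i\omega)$, and note that $\alpha_0<Z(0)$.

As $\omega\to0$, we have $g\to(c_2+c_3)/\tau_1=2^{1+\chi}T_*$ and $\alpha_0-g\to1+\chi$. We can therefore fix $\omega$ so small that Lemma 1 applies and

$$g>2^{1+\chi}T,\qquad\alpha_0>\tau_2/\tau_1 .\tag{15}$$

This is the only use of $T<T_*$.

The eigenvalues of (14) with $\operatorname{Re}\lambda\ge0$ solve $Z(\lambda)=\alpha$. There are none for $\alpha\le0$, since $\operatorname{Re}Z>0$ in that half plane. By continuity, (14) is stable for every $\alpha<\alpha_0$. At $\alpha=\alpha_0$ it has eigenvalues $\pm i\omega$ and one negative eigenvalue. Moreover

$$Z'(i\omega)=\sum_{j=2,3}\frac{2c_j\,\omega\tau_j\,(\omega\tau_j+i)}{(1+\omega^2\tau_j^2)^2}.$$

Since $\tau_j>\tau_1$ whenever $c_j\neq0$, it follows that

$$\operatorname{Re}Z'(i\omega)>0,\qquad\operatorname{Re}\big[(1+i\omega\tau_1)Z'(i\omega)\big]>0 .\tag{16}$$

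Two further variables stabilize the amplitude of the oscillation. We set

$$\begin{gathered}\alpha=\alpha_0+\gamma\alpha_1,\qquad I=\frac\gamma2\,(e^{v_+}-e^{v_-}),\\ \tau_1\dot v_\pm=-v_\pm\pm y-\frac1\gamma\Big[\frac{e^{v_+}+e^{v_-}}2-1\Big].\end{gathered}\tag{17}$$

**Lemma 2.** *For every $\eta'>0$ one can choose $\alpha_1$, $\gamma>0$, a smooth phase $\phi$ of the state, and linear combinations $\mathsf c,\mathsf s$ of $y,e^{v_+},e^{v_-}$ as follows. There is an open set, containing states of every phase, from which each $\gamma^2$-solution of (14), (17) stays in a fixed compact set and satisfies*

$$|\dot\phi-\omega|<\eta',\qquad|\mathsf c-\cos\phi|<\eta',\qquad|\mathsf s-\sin\phi|<\eta' .$$

*Proof.* Put $v=(v_+-v_-)/2$ and $e^\zeta=(e^{v_+}+e^{v_-})/2$. Then $I=\gamma e^\zeta\tanh v$ and, up to $O(\gamma^2)$,

$$\tau_1\dot v=y-v,\qquad\tau_1\dot\zeta=-\zeta-\frac{e^\zeta-1}\gamma+\ln\cosh v+(y-v)\tanh v .$$

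Decompose $(x_1,x_2,x_3,v)$ according to the linear system with $\alpha=\alpha_0$ and $I=0$. This gives a stable component $X^-$ and a complex amplitude $A=Re^{i\phi}$, normalized so that

$$y=R\cos\phi+O(|X^-|),\qquad v=R'\cos(\phi-\psi)+O(|X^-|).$$

Here $\psi=\arctan\omega\tau_1$ and $R'=R\cos\psi$.

Fix $R_0>0$. As long as $R_0/2<R<2R_0$, the bounds $|X^-|<C\gamma$ and $|\zeta|<C\gamma$ are preserved, for a suitable norm, a suitable $C$ and small $\gamma$. The residue of the transfer function at $i\omega$ then gives

$$\dot A=i\omega A+\frac{2\gamma}{Z'(i\omega)}\Big[\alpha_1R\cos\phi+\tanh\big(R'\cos(\phi-\psi)\big)\Big]+O(\gamma^2).$$

Thus $\dot R$ and $\dot\phi-\omega$ are $O(\gamma)$. Over a time $2\pi/\omega$, $\ln R$ changes by $(2\pi\gamma/\omega)[f(R)+O(\gamma)]$, where

$$f(R)=\operatorname{Re}\frac1{Z'(i\omega)}\Big[\alpha_1+\frac{\Psi(R')}{1+i\omega\tau_1}\Big],\qquad\Psi(R')=\int_0^{2\pi}\frac{\tanh(R'\cos\varphi)\cos\varphi}{\pi R'}\,d\varphi .$$

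The function $\Psi$ is strictly decreasing, because $\tanh x/x$ is for $x>0$. By (16), $f$ is strictly decreasing too, and $\alpha_1$ can be chosen so that $f(R_0)=0$.

Given a small $\eta_1$, take $\gamma$ so small that each period moves $\ln R$ toward $\ln R_0$ whenever $\eta_1/2\le|\ln(R/R_0)|\le\eta_1$, and that $\ln R$ varies by less than $\eta_1/2$ within a period. A solution starting with $|\ln(R/R_0)|<\eta_1$ and $|X^-|,|\zeta|<C\gamma$ then keeps $|\ln(R/R_0)|<2\eta_1$ forever.

Finally, take $R_0$, $\eta_1$ and $\gamma$ small, in that order. Then $y/R_0$ and $(e^{v_+}-e^{v_-})/(2R_0\cos\psi)$ are as close as desired to $\cos\phi$ and $\cos(\phi-\psi)$. Since $\sin\psi\ne0$, they supply $\mathsf c$ and $\mathsf s$. ∎

To connect the clock to the ring, put $v_\ell=Y_\ell+\ln G_\ell(\phi)\,\mathbf 1$. The expression $(1+\omega\tau_1\partial_\phi)\ln G_\ell$ is affine in $\cos\phi$ and $\sin\phi$. Let $\Gamma_\ell$ be the same expression with $\mathsf c$ and $\mathsf s$ in their place, and impose

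$$\tau_1\dot v_\ell=-v_\ell+We^{v_{\ell-1}}+W^\top e^{v_{\ell+1}}+\Gamma_\ell\mathbf 1,\tag{18}$$

$$\tau_1\dot o=-o+\textstyle\sum_\ell Ve^{v_\ell}.\tag{19}$$

We call (14), (17), (18) the *ideal system*. Take $\eta'$ small, and then $\eta_*>0$ small. Consider an $\eta_*$-solution of the ideal system and of (19), with initial values as in the two lemmas. By Lemma 2 it yields an $\eta$-solution of (12). It therefore stays in a fixed compact set and satisfies the conclusions of Lemma 1.

We may append any number of *idle* variables, obeying $\tau_j\dot x=-x$ and starting in $(-1,1)$, without affecting this statement.

### C. Realization with Potts units

For the moment we allow self-couplings $J_{ii}$ and constant external fields. Both will be removed below. Let $\rho$ be a small parameter.

*The pacemaker.* By (15) there is $\bar\sigma\in(0,1)$ with $g=T/[2^{1-\chi}\bar\sigma(1-\bar\sigma)]$. We choose a reference state and a direction $\mathbf e\in\mathbb R^S$.

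- If $\chi=1$, the reference activation is $(\bar\sigma,0,\dots,0)$ and $\mathbf e=(1,0,\dots,0)$. The reference inputs are $r^1=U+\bar\sigma+T\ln[\bar\sigma/(1-\bar\sigma)]$, and $r^k=-1/\rho$ otherwise.
- If $\chi=0$, the reference activation is $(\bar\sigma,1-\bar\sigma,0,\dots,0)$ and $\mathbf e=(1,-1,0,\dots,0)/\sqrt2$. The reference inputs are $r^1=1/\rho+T\ln\bar\sigma$, $r^2=1/\rho+T\ln(1-\bar\sigma)$, and $r^k=0$ otherwise.

The reference values of $\theta$ and $\theta^0$ are the reference activation and its sum. Write the deviations of $\mathbf e\cdot r$, $\mathbf e\cdot\theta$ and $\theta^0$ as $\rho x_1$, $\rho x_2$ and $\rho x_3$. The idle variables are the deviations of $r$ and of $\theta/\rho$ orthogonal to $\mathbf e$.

By Eq. (1), the activation deviates from its reference by $\rho[y\,\mathbf e+o(1)]$, with $y$ as in (14). Here and below the error tends to zero with $\rho$, in $C^1$ on bounded sets. All couplings of this unit act along $\mathbf e$. The local feedback contributes $w_{\mathbf e}=w(1-\chi/S)$ to $\alpha$, and a self-coupling $(\alpha-w_{\mathbf e})\,\mathbf e\mathbf e^\top$ supplies the rest.

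*Weakly active units.* Each of $v_\pm$, and each component of the $v_\ell$, is carried by one unit with a small weight $\Sigma=O(\rho^2)$. We write $r^1=U+T\ln\Sigma+Tv$. The idle variables are $r^k+1/\rho$ for $k\ge2$, and the thresholds divided by $\rho$. Then $\sigma^1=\Sigma[e^v+o(1)]$, the other activations are exponentially small, and adaptation and local feedback vanish in the limit. Only state 1 is coupled.

*Symmetry.* Assign to the pacemaker the weight $\Sigma=\rho^2/T$. A coupling $J$ between it and a weakly active unit adds $J\rho y/T$ to $\tau_1\dot v$, and $J\Sigma e^v/\rho$ to $I$, where $\Sigma$ is the weight of the latter unit. A coupling between two weakly active units adds $J\Sigma'e^{v'}/T$ to $\tau_1\dot v$, and conversely. Thus, if $k_{ij}$ is the coefficient of the output of unit $j$ in the scaled equation of unit $i$, symmetry of $J$ means

$$\Sigma_ik_{ij}=\Sigma_jk_{ji}.$$

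Give $v_\pm$ the weight $\gamma\rho^2/2T$, and the ring units the weight $\rho^3$. The condition then holds within the clock and within the ring. The terms $\Gamma_\ell$ force reverse couplings from the ring to the clock, but their coefficients are $O(\rho)$.

Choose the external fields to reproduce the constant terms of the ideal system. In the scaled variables $X$, this circuit obeys

$$\dot X=\mathsf AX+\mathsf E(X)+\mathsf C(X).\tag{20}$$

Here $\mathsf C$ collects the couplings, including self-couplings, and the remaining constants. The matrix $\mathsf A$ is independent of $\rho$, and consists of pure decays and the block (14) with $\alpha=w_{\mathbf e}$. As $\rho\to0$, $\mathsf E\to0$ in $C^1$ and the right side of (20) tends to that of the ideal system, on bounded sets.

*Sources.* Two more units replace the external fields. Couple their states 1 to each other with strength $B_1$. Couple state 1 of the first source to every state that needs a field, with strength equal to that field. All other inputs to the sources are bounded independently of $B_1$. For large $B_1$, the region where

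$$r^1>B_1/2,\qquad|r^k|<|w|+3\quad(k\ge2),\qquad\text{all thresholds lie in }(-1,2)$$

for both sources is therefore forward invariant, even under additional inputs of modulus at most 1. In this region $\sigma^1\to1$ uniformly as $B_1\to\infty$.

*Proof of Theorem 2.* Take two copies of the three clock units, and two sources. Join unit $i$ of either copy to unit $j$ of the other by $J_{ij}$, including $i=j$, with no couplings inside a copy. This network is symmetric and has no self-couplings. Copies that start equal remain equal. For small $\rho$ and large $B_1$, each gives a $\gamma^2$-solution of the clock equations in a neighborhood of the compact set of Lemma 2. By that lemma it never leaves the neighborhood, and $y$ oscillates forever. ∎

### D. Populations

We now assume $w\le\tau_2/\tau_1$. Then $w_{\mathbf e}<\alpha_0$ by (15), so $\mathsf A$ is stable. Choose an inner product and $c_0>0$ with $\langle X,\mathsf AX\rangle\le-2c_0|X|^2$.

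Let $\mathcal B$ be a ball containing the 1-neighborhood of the compact set found in Sec. V B. Fix $\rho$ so small that, on $\mathcal B$, $\mathsf E$ has Lipschitz constant at most $c_0$. We also require that (20), and (19) with $\sigma^1/\rho^3$ in place of $e^v$, differ from their ideal forms by a small fraction of $\eta_*$.

The circuit must drive whole patterns without being disturbed by them. Its couplings must also lie on a grid of spacing $1/Na$, to be compatible with Eq. (4). We meet both needs with many sparsely connected copies.

*The graph.* We use a variant of the polarity graph [20]. Let $Q$ be a large power of 16. The vertices are the $Q^2-1$ nonzero vectors $\mathbf b\in\mathbb F_Q^2$, with $\mathbf b\sim\mathbf b'$ when $b_1b_2'+b_2b_1'=1$. There are no loops, and every degree is $Q$. Two distinct vertices have one common neighbor if they are linearly independent, and none otherwise.

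The square of the adjacency matrix is thus $Q$ times the identity, plus the all-ones matrix, minus a block diagonal matrix of all-ones blocks. The last is positive semidefinite. Hence the adjacency matrix divided by $Q$, which we call $\mathsf P$, has norm at most $Q^{-1/2}$ on vectors of zero sum.

Place a copy of the circuit at each vertex. Join unit $i$ of a copy to unit $j$ of each neighboring copy by $J_{ij}/Q$, with no couplings inside a copy. No self-couplings remain.

*Memory units.* Put $K=Q^{5/4}$, and choose $K$ disjoint groups of $Q^{3/4}/2$ vertices. For each group and each $\mu\le q$, add one memory unit. Couple its state 1 to the ring units of the group, so that its input is $B_0$ times the group average of $\sum_\ell(V\sigma^1_\ell/\rho^3)_\mu$. Give its other active states the field $-B_0$. Start it with $|r^1|<1$, with $r^k<0$ for $k\ge2$, and with thresholds in $(-1,2)$.

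In the equation for $o_\mu=r^1/B_0$, adaptation and local feedback contribute $O(1/B_0)$. Fix $B_0$, independently of $Q$, so that this is a small fraction of $\eta_*$, and so that

$$o_\mu>1\ \Rightarrow\ \sigma^1>1-\epsilon/2,\qquad o_\mu<-1\ \Rightarrow\ \sigma^1<\epsilon/2 .\tag{21}$$

Each copy is coupled to at most $q$ memory units, so the input it receives from them is $O(Q^{-3/4})$.

*Rounding.* Add the two sources, with an integer $B_1$ so large that their incomplete activation changes the fields by $O(1/Q)$. Round all couplings to the nearest multiple of $1/K$, rounding equal couplings equally. This changes $\mathsf C$ by $O(Q/K)=O(Q^{-1/4})$ in $C^1(\mathcal B)$, and the inputs to memory units by $O(Q^{-1/2})$. We call the resulting symmetric network the *core*.

**Lemma 3.** *Let $Q$ be large, and let each active state of the core receive an arbitrary continuous extra input of modulus at most $1/Q$. Start the sources and memory units as above. Start the mean $\bar X$ of the copies as in Lemmas 1 and 2, with every copy within $1/Q$ of it. Then, for all time, $\bar X$ together with the vector $o$ of any group is an $\eta_*$-solution of the ideal system and of (19).*

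*Proof.* As long as all copies lie in $\mathcal B$,

$$\dot X_{\mathbf b}=\mathsf AX_{\mathbf b}+\mathsf E(X_{\mathbf b})+\sum_{\mathbf b'}\mathsf P_{\mathbf b\mathbf b'}\mathsf C(X_{\mathbf b'})+O(Q^{-3/4}),$$

where the rounded $\mathsf C$ is Lipschitz uniformly in $Q$. Let $\Delta^2$ be the mean of $|X_{\mathbf b}-\bar X|^2$. The deviations sum to zero, so we may subtract $\mathsf E(\bar X)$ and $\mathsf C(\bar X)$ when differentiating. This gives

$$\frac12\frac{d\Delta^2}{dt}\le\big[-c_0+O(Q^{-1/2})\big]\Delta^2+O(Q^{-3/4})\,\Delta .$$

Hence $\Delta=O(Q^{-3/4})$, uniformly in time. By the Cauchy–Schwarz inequality, for every $\mathbf b$,

$$\Big|\sum_{\mathbf b'}\mathsf P_{\mathbf b\mathbf b'}\mathsf C(X_{\mathbf b'})-\mathsf C(\bar X)\Big|=O(Q^{1/2}\Delta)=O(Q^{-1/4}).$$

Each deviation $X_{\mathbf b}-\bar X$ is therefore contracted at rate $c_0$ and forced by $O(Q^{-1/4})$, so it remains $O(Q^{-1/4})$.

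It follows that $\bar X$ solves (20) up to $O(Q^{-1/4})$, and that each group average agrees with its value at $\bar X$ to the same order. For large $Q$ we obtain an $\eta_*$-solution. By Sec. V B, $\bar X$ stays in the compact set found there. No copy can then reach the boundary of $\mathcal B$, and the estimates hold for all time. ∎

Fix such a $Q$, with $K>4/\epsilon$.

### E. The patterns

It remains to obtain the core from Eq. (4). Let it have $n_c$ units, and add $N-n_c$ *background* units, with $N\to\infty$. Put

$$a=K/N,\qquad L=\lceil\sqrt N\rceil,\qquad n_*=\lceil L/2\tilde a\rceil .$$

By a *state* we now mean a pair $(i,k)$ with $k\ge1$. We store three kinds of patterns.

1. For $\mu\le q$, pattern $\xi^\mu$ consists of state 1 of the $K$ memory units labeled $\mu$.
2. For each pair of core states on different units, we add patterns containing these two core states and no other, until exactly $L+KJ_{ij}^{kl}$ patterns contain both. Here $J$ is the core coupling.
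3. For each core state, we add patterns containing it and no other core state, until exactly $n_*$ patterns contain it.

For large $N$ this is possible, since $L+KJ_{ij}^{kl}$ is a positive integer and the second step uses only $O(L)$ patterns. In all, $p=O(N^{3/2})$.

Complete each pattern of the last two kinds to $K$ active units. The added background units and their states are chosen uniformly at random, independently for each pattern.

Let $n_i^k$ count the patterns containing a state, and $n_{ij}^{kl}$ those containing a pair. Eq. (4) reads

$$J^{kl}_{ij}\big|_{\rm Hebb}=\frac{n_{ij}^{kl}-\tilde a\,(n_i^k+n_j^l)+\tilde a^2p}{K\,[1+O(1/N)]}.\tag{22}$$

We have $\tilde a^2p\to0$ and $2\tilde an_*=L+o(1)$. Between core units, the Hebbian couplings therefore converge to the prescribed ones.

For a core state and a background state, $n_{ij}^{kl}$ is a sum of independent Bernoulli variables with mean at most

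$$\frac{n_*(K-1)}{(N-n_c)S}=\frac L2\Big(1-\frac1K\Big)[1+o(1)].$$

By Chernoff's bound it exceeds $\frac L2(1-\frac1{2K})$ with probability exponentially small in $L$. There are $O(N)$ such pairs. With probability tending to one, Eq. (22) then makes every coupling between core and background at most $-L/5K^2$.

Two given patterns share four background units with probability $O(N^{-4})$, and there are $O(N^3)$ pairs of patterns. With probability tending to one, any two patterns thus share at most three background units, besides at most two core units. Fix a choice with both properties.

*Proof of Theorem 3.* Start the background with thresholds in $(-1,2)$ and all $r_i^k<-L/20K^2$. While this bound holds, its activations are exponentially small in $\sqrt N$. All couplings are $O(N^{3/2})$, so the total input from the background to any state tends to zero.

Meanwhile the core sends each background state an input below $-L/10K^2$, because a source has activation above $1/2$. For large $N$, the bound on the background and the region of the sources are therefore jointly forward invariant. The core then obeys its prescribed equations, up to extra inputs smaller than $1/Q$, and Lemma 3 applies.

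Let $\Omega$ be the open set defined by the strict versions of all the initial conditions above. Define $t_n$ and $z_n$ from $\bar X$ as in Sec. V A. They depend continuously on the initial state, since $\dot\phi>0$.

For item 1, take identical copies with $\phi=-\pi/3$, $Y_0=\Xi z/\sqrt\delta$ and $Y_1=Y_2=0$. Item 2 is part of Lemma 1.

The total activation is at most $n_c+o(1)$, and $\tilde a\to0$. By Eq. (5), each overlap is thus the mean activation of the $K$ states of its pattern, up to a uniform $o(1)$. A pattern with $\nu>q$ has at most two core states, so $|m^\nu|\le2/K+o(1)<\epsilon$, which is item 4. Item 3 follows from Lemma 1, Eq. (21) and the separation of the sets $D_\mu$. ∎

## VI. Implications and further work

For $\tau_2>\tau_1$, a function of state that brings every symmetric network to rest exists exactly when $T\ge T_*$. The critical temperature does not depend on $w$, on $U$ or on $S\ge2$. Fast generic inhibition does not lower it. Slow generic inhibition raises it only when $\tau_3>\tau_1+\tau_2$.

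### A. The phase diagram

With the time constants of Ref. [8], $T_*=5$ in the rapidly adapting regime and $T_*\approx7.6\times10^4$ in the slowly adapting one. The bound $\tau_2/\tau_1$ on the local feedback is 10 and about 30, respectively. The values quoted in that study, $T\le0.2$ and $w\le1.9$, lie far below these limits.

Theorem 1 therefore does not constrain those simulations, but Theorem 3 applies at all their quoted parameter values. Where they find no infinite latching, its absence cannot follow from the single unit parameters and the Hebb rule alone. It must depend on the stored patterns, including their number and sparsity, or on the way the network is cued.

Symmetric connections also place no restriction on the graph of allowed transitions. In the Corollary all pairs of retrieved patterns have the same correlation, yet any transition can be permitted and its reverse forbidden.

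### B. Limits of the construction

The networks of Theorem 3 are designed, and they are large. The retrieved patterns are driven by a hidden population, which is much larger than a pattern although it is a vanishing fraction of the network. We have not shown that an ordinary cue leads into $\Omega$, nor that random patterns can latch near $T_*$. For a branching grammar, each path is realized by some initial state, while other states in $\Omega$ may pass through dwells with no clear retrieval.

For $w>\tau_2/\tau_1$ we have proved only Theorem 2, whose couplings need not be Hebbian and whose trajectory need not be stable. Whether sufficiently strong local feedback forces almost every trajectory to converge, for all symmetric couplings, remains open.
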